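# MMD-based Fair PCA without a Locality Assumption

Claude

*Autonomous unpublished manuscript*

**Abstract.** MMD-based fair PCA is solved by a Riemannian penalty method, whose local optimality guarantee (Lee et al., 2022) assumes that the iterates stay near local minimizers of a uniform radius. We remove this assumption for almost every data set of $N\ge 6p$ points in $\mathbb R^p$. With gradient descent as the inner solver, the method converges from almost every starting point to a single nondegenerate local minimizer, and we find its exact rate. The proof shows, through Ax's transcendence theorem, that the unperturbed objectives are Morse functions. An explicit example shows that a null set of data must be excluded. For Gaussian groups with a large enough fair subspace and bandwidth, we also show that the limit is fair up to sampling error.

## 1 Introduction

Fair principal component analysis (PCA) looks for a subspace that retains variance while making two protected groups look alike. Lee, Kim, Olfat, Hasegawa-Johnson and Yoo (2022) measure the difference between the projected groups by the maximum mean discrepancy (MMD). They solve the resulting problem, MbF-PCA, by the penalty method REPMS of Liu and Boumal (2020).

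Their main theorem says that limit points locally minimize the MMD, and that exactly fair limit points locally solve MbF-PCA. It rests on a *locality assumption*: the critical point nearest to each iterate minimizes the current subproblem on a ball whose radius does not shrink during the run. The algorithm does not enforce this, and the assumption contains much of the conclusion.

Our contributions are the following.

- For almost every data set of size $N\ge6p$, the MMD and all penalized objectives have only nondegenerate critical points. The linear dependence on $p$ is optimal when $d\le p/2$, where $d$ is the target dimension (Section 3).
- For such data we prove local optimality with no assumption on the iterates. We also obtain convergence of the whole sequence, exact rates, and error bounds at finite tolerance (Section 4.2).
- For Gaussian groups we give conditions under which every local minimizer is nearly fair (Section 4.3).

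## 2 Preliminaries

### 2.1 Notation

Let $1\le d<p$. The data matrix $Z\in\mathbb R^{N\times p}$ has rows $z_i$. The first $m\ge1$ rows form one group and the other $n\ge1$ rows form the second. Put $c_i=1/m$ on the first group and $c_i=-1/n$ on the second. The sample covariance, normalized by $N$, is $\Sigma$.

The Stiefel manifold is $St(p,d)=\{V\in\mathbb R^{p\times d}:V^\top V=I\}$. Our objectives depend only on the span of $V$, so we work on the Grassmannian $\mathcal G=St(p,d)/O(d)$ with its standard metric. Distances, gradients, Hessians and convergence refer to $\mathcal G$. A local minimizer on $\mathcal G$ is also one on $St(p,d)$. A function is *Morse* if its Hessian is invertible at every critical point.

### 2.2 MbF-PCA

Fix a bandwidth $\sigma>0$ and define
$$f(V)=-\operatorname{tr}(V^\top\Sigma V),\qquad h(V)=\sum_{i,j}c_ic_j\exp\Big(-\frac{\|V^\top(z_i-z_j)\|^2}{2\sigma^2}\Big)\in[0,2].$$
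Thus $h$ is the squared empirical MMD. MbF-PCA minimizes $f$ subject to $h=0$, and $V$ is *fair* if $h(V)=0$. We write
$$\mathcal Q(\cdot,\rho)=f+\rho h,\qquad F_\lambda=h+\lambda f.$$

## 3 The landscape for almost every data set

**Proposition 1.** *Let $N\ge6p$, and let $\Lambda\subset[0,\infty)$ be a countable set containing $0$. For Lebesgue-almost every $Z$:*

1. *$F_\lambda$ is Morse for every $\lambda\in\Lambda$;*
2. *$f$ and $h$ have no common critical point;*
3. *$h>0$ everywhere.*

We call such $Z$ *regular*. The proof is in Appendix B. Sard's theorem alone does not give it, because the data perturb the gradient in all directions only where a certain $N\times d$ matrix has rank $d$. The main work is to prove this rank condition at every critical point.

Some condition on $N$ is needed. If $m=n<p-d$, the subspaces orthogonal to all $z_i-z_{n+i}$ form a continuum of minimizers of $h$. So for balanced groups, part 1 requires $N\ge2(p-d)$.

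## 4 REPMS for MbF-PCA, without the locality assumption

### 4.1 Description of the algorithm

**Algorithm 1** (Lee et al., 2022). Choose $V_0$, $\epsilon_0>0$, $\epsilon_{\min},\tau\ge0$, $0<\rho_0\le\rho_{\max}\le\infty$ and $0<\theta_\epsilon<1<\theta_\rho$. For $k=0,1,\dots$:

1. Run an inner solver from $V_k$ to obtain $V_{k+1}$ with $\|\operatorname{grad}\mathcal Q(V_{k+1},\rho_k)\|\le\epsilon_k$.
2. Stop if $\epsilon_k\le\epsilon_{\min}$, $h(V_{k+1})\le\tau$, and $V_{k+1}$ is within a preset distance of $V_k$.
3. Set $\epsilon_{k+1}=\max(\epsilon_{\min},\theta_\epsilon\epsilon_k)$. Set $\rho_{k+1}=\min(\theta_\rho\rho_k,\rho_{\max})$ if $h(V_{k+1})>\tau$, and $\rho_{k+1}=\rho_k$ otherwise.

Let $\mathcal R=\{\min(\theta_\rho^j\rho_0,\rho_{\max}):j\ge0\}$. From now on $\Lambda=\{0\}\cup\{1/\rho:\rho\in\mathcal R\}$, which is compact and countable.

By *gradient descent* we mean the inner solver that applies
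$$T_\lambda(V)=\operatorname{Exp}_V(-\eta\operatorname{grad}F_\lambda(V)),\qquad\lambda=1/\rho_k,$$
at least once, and then until the test in line 1 is passed. Let $L$ bound the Hessians of all $F_\lambda$ with $\lambda\in\Lambda$. The step size $\eta>0$ is *admissible* if $\eta L\le1/2$ and every $T_\lambda$ is a diffeomorphism. By compactness, all small $\eta$ are admissible.

### 4.2 New theoretical guarantees

The first theorem treats $\epsilon_{\min}=0$, in which case the algorithm runs forever. All proofs for this subsection are in Appendix C.

**Theorem 1.** *Let $Z$ be regular, which holds for almost every $Z$ if $N\ge6p$. Run Algorithm 1 with $\epsilon_{\min}=0$ and gradient descent with an admissible step size. For almost every $V_0$, the sequence $V_k$ converges to a point $\overline V$. Let $\bar\rho=\lim\rho_k$.*

**(A)** *Suppose $\bar\rho=\infty$, as is always the case when $\tau=0$ and $\rho_{\max}=\infty$. Then $\overline V$ is a strict local minimizer of $h$, with $\mathcal H=\operatorname{Hess}h(\overline V)\succ0$. Moreover $v=\operatorname{grad}f(\overline V)\ne0$, and*
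$$\rho_k\operatorname{dist}(V_{k+1},\overline V)\to\|\mathcal H^{-1}v\|,\qquad \rho_k^2\big(h(V_{k+1})-h(\overline V)\big)\to\tfrac12\langle v,\mathcal H^{-1}v\rangle.$$

**(B)** *Suppose $\bar\rho<\infty$. Then $\overline V$ is a nondegenerate local minimizer of $\mathcal Q(\cdot,\bar\rho)$, and hence a strict local minimizer of $f$ subject to $h\le h(\overline V)$. Moreover $\operatorname{dist}(V_{k+1},\overline V)=O(\epsilon_k)$, and $h(\overline V)\le\tau$ unless $\bar\rho=\rho_{\max}$.*

The second theorem covers positive tolerances and arbitrary inner solvers.

**Theorem 2.** *For regular $Z$ there are constants $r,\nu,\epsilon_*,C>0$ with the following property. Let $\rho\in\mathcal R$ and $\|\operatorname{grad}\mathcal Q(V,\rho)\|\le\epsilon\le\epsilon_*$. Then $\mathcal Q(\cdot,\rho)$ has a unique critical point $V^\circ$ nearest to $V$, and $\operatorname{dist}(V,V^\circ)\le C\epsilon/\rho$.*

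*If $V^\circ$ is not a local minimizer, then $\operatorname{Hess}\mathcal Q(V,\rho)$ has an eigenvalue at most $-\nu\rho$. Otherwise $\operatorname{Hess}\mathcal Q(V,\rho)\succeq\nu\rho I$, the point $V^\circ$ minimizes $\mathcal Q(\cdot,\rho)$ on the ball of radius $2r$ around it, and every $U$ within distance $r$ of $V$ satisfies:*

**(A)** $h(V)\le h(U)+C/\rho^2$;

**(B)** *$\mathcal Q(V,\rho)\le\mathcal Q(U,\rho)+C\epsilon^2/\rho$. In particular, $f(V)\le f(U)+C\epsilon^2/\rho$ if $h(U)\le h(V)$.*

These results compare with Theorems 1 and 2 of Lee et al. (2022) as follows.

- The locality assumption is absent from Theorem 1. Theorem 2 shows that, at small tolerances, the assumption follows from a Hessian test at the current iterate.
- The earlier theorems concern limit points and give no rates. Here the sequence of subspaces converges, and in the ideal setting of (A) its distance to the limit is of exact order $\theta_\rho^{-k}$.
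- The earlier error terms involve $1/\rho$ and an unspecified modulus $g(\epsilon_{\min})$. They become $1/\rho^2$ and $\epsilon^2/\rho$.
- The earlier part (B) requires an exactly fair limit. By Proposition 1, none exists for almost all data with $N\ge6p$. Our part (B) holds at the level of fairness actually reached.

In exchange, we restrict the data. Without the locality assumption, some restriction is unavoidable.

**Proposition 2.** *There is a data set with $p=2$, $d=1$ and $N=12$ for which the following holds. In the ideal setting $\epsilon_{\min}=\tau=0$, $\rho_{\max}=\infty$, with large $\rho_0$, Algorithm 1 with gradient descent converges from an open set of starting points to a point that is not a local minimizer of $h$.*

### 4.3 Fairness of the limit

Local minimality of $h$ is only a necessary condition for fairness. The next result, proved in Appendix D, gives a setting in which it is also sufficient up to sampling error. Let $h_*$ be the population version of $h$, and let $n_0=\min(m,n)\ge2$.

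**Theorem 3.** *Let the groups be independent samples from $\mathcal N(\mu_0,\Sigma_0)$ and $\mathcal N(\mu_1,\Sigma_1)$. Suppose that these laws have equal projections onto some subspace $\mathcal U$ of dimension $3d+1$, and that*
$$\sigma^2\ge\max\{4d\|\Sigma_0\|,\ 4d\|\Sigma_1\|,\ 2\|\mu_0-\mu_1\|^2\}.$$
*Then there is a random variable $\Xi\ge0$, with $\mathbb E\,\Xi\le C_0\,pd\log(n_0)/n_0$ for an absolute constant $C_0$, such that for all $V$, $\rho>0$ and $\epsilon\ge0$:*

**(A)** *if $\operatorname{Hess}h(V)\succeq0$, then $h_*(V)\le\Xi$;*

**(B)** *if $\operatorname{Hess}\mathcal Q(V,\rho)\succeq-\epsilon I$, then $h_*(V)\le(6|f(V)|+3d\epsilon)/\rho+\Xi$.*

If both covariances are nonsingular and $N\ge6p$, Theorem 1 applies almost surely. Its limit then satisfies $h_*(\overline V)\le6|f(\overline V)|/\bar\rho+\Xi$.

### 4.4 Practical implementation

Centering does not change $f$ or $h$. The bandwidth and the feature scales may be computed from the data and then rounded to rational numbers, since this excludes only countably many null sets. Data with discrete features become regular almost surely after adding arbitrarily small continuous noise, provided $N\ge6p$. The guarantees then concern the perturbed data.

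## 5 Related Work

### 5.1 Fair PCA

Olfat and Aswani (2019) introduced the distribution-matching notion of fair PCA. Kleindessner et al. (2023) and Lee et al. (2023) solve moment-based relaxations, the latter with statistical guarantees. Samadi et al. (2018) and Xu, Yang and Wood (2026) balance reconstruction errors, which is a different problem. We know of no earlier work that removes the locality assumption for MbF-PCA.

### 5.2 Manifold optimization

Liu and Boumal (2020) and Andreani et al. (2023) derive necessary optimality conditions for Riemannian penalty and augmented Lagrangian methods. Their KKT conclusions use feasibility and constraint qualifications. Here feasibility typically fails, and $\operatorname{grad}h$ vanishes at every feasible point. Expansions along penalty paths go back to Fiacco and McCormick (1968).

Saddle avoidance is known for fixed objectives (J. D. Lee et al., 2019) and for non-autonomous iterations (Panageas et al., 2019; Muşat and Boumal, 2026). We use the same invariant-cone method. We add a count of penalty schedules, which is needed because the schedule depends on $V_0$.

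### 5.3 Genericity and transcendence

Curtef, Dirr and Helmke (2010) prove generic nondegeneracy of Rayleigh quotients by transversality. Ax's theorem has recently been used to show that Gaussian mixtures have finitely many modes. Okuno (2026) credits this idea to Wang (2026); see also Améndola and Rodriguez (2026). We combine Ax's theorem with a case of Green's (1989) restriction theorem and with initial ideals of minors, in the manner of Sturmfels (1990).

## 6 Conclusion and Future Works

The locality assumption is unnecessary for almost all data with $N\ge6p$, and it cannot be dropped for all data. Our results do not cover $N<6p$, where exact sample fairness can occur. They give no quantitative bounds on the data-dependent constants of Theorem 2, and they do not claim globally optimal variance. Extending Theorem 3 beyond Gaussian groups is also open.

## References

- Améndola, C.; Rodriguez, J. I. 2026. arXiv:2608.28558.
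- Andreani, R.; Couto, K. R.; Ferreira, O. P.; Haeser, G. 2023. arXiv:2306.14345.
- Ax, J. 1971. On Schanuel's conjectures. *Ann. of Math.* 93.
- Bierstone, E.; Milman, P. 1988. Semianalytic and subanalytic sets. *Publ. Math. IHÉS* 67.
- Curtef, O.; Dirr, G.; Helmke, U. 2010. arXiv:1005.4854.
- Eisenbud, D. 1995. *Commutative Algebra with a View Toward Algebraic Geometry*.
- Fiacco, A.; McCormick, G. 1968. *Nonlinear Programming: Sequential Unconstrained Minimization Techniques*.
- Green, M. 1989. Restrictions of linear series to hyperplanes, and some results of Macaulay and Gotzmann. *LNM* 1389.
- Kleindessner, M.; Donini, M.; Russell, C.; Zafar, M. B. 2023. arXiv:2302.13319.
- Lee, J.; Kim, G.; Olfat, M.; Hasegawa-Johnson, M.; Yoo, C. D. 2022. Fast and efficient MMD-based fair PCA via optimization over Stiefel manifold. *AAAI*. arXiv:2109.11196.
- Lee, J.; Cho, H.; Yun, S.-Y.; Yun, C. 2023. arXiv:2310.18593.
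- Lee, J. D.; Panageas, I.; Piliouras, G.; Simchowitz, M.; Jordan, M. I.; Recht, B. 2019. arXiv:1710.07406.
- Liu, C.; Boumal, N. 2020. arXiv:1901.10000.
- Muşat, A.-A.; Boumal, N. 2026. arXiv:2603.02782.
- Okuno, A. 2026. arXiv:2608.30334.
- Olfat, M.; Aswani, A. 2019. Convex formulations for fair principal component analysis. *AAAI*.
- Panageas, I.; Piliouras, G.; Wang, X. 2019. arXiv:1906.07772.
- Samadi, S.; Tantipongpipat, U.; Morgenstern, J.; Singh, M.; Vempala, S. 2018. arXiv:1811.00103.
- Sturmfels, B. 1990. Gröbner bases and Stanley decompositions of determinantal rings. *Math. Z.* 205.
- Xu, C.; Yang, Y.; Wood, A. T. A. 2026. arXiv:2611.33840.

## Appendix A: Background

Besides Sard's theorem, parametric transversality and Bernstein's inequality, we use three published facts.

**Fact 1** (Ax, 1971, Theorem 3). Let $y_1,\dots,y_k$ be real-analytic functions on an open ball that are linearly independent over $\mathbb Q$ modulo constants. If their Jacobian has generic rank $b$, then
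$$\operatorname{trdeg}_{\mathbb R}\mathbb R(y_1,\dots,y_k,e^{y_1},\dots,e^{y_k})\ge k+b.$$

**Fact 2** (Eisenbud, 1995, Chapter 15). Let $\mathcal I$ be a proper ideal of a polynomial ring over a field, and fix a monomial order. The dimension of the quotient by $\mathcal I$ is the largest size of a set of variables that supports no monomial of the initial ideal of $\mathcal I$.

**Fact 3** (see Bierstone and Milman, 1988). A real-analytic subset of an analytic manifold is a countable union of analytic submanifolds.

## Appendix B: Proof of Proposition 1

Fix $\lambda\ge0$. We have $F_\lambda(V)=\Phi(ZV)$, where for $W\in\mathbb R^{N\times d}$ with rows $w_i$ and $w_{ij}=w_i-w_j$,
$$\Phi(W)=\sum_{i,j}\Big(c_ic_je^{-\|w_{ij}\|^2/2\sigma^2}-\frac{\lambda}{2N^2}\|w_{ij}\|^2\Big).$$
Let $G=\nabla\Phi\in\mathbb R^{N\times d}$, evaluated at $W=ZV$. Then $\operatorname{grad}F_\lambda(V)=(I-VV^\top)Z^\top G$. Rotation invariance gives $G(WO)=G(W)O$ for orthogonal $O$, and hence $DG[WA]=GA$ for skew-symmetric $A$.

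### B.1 Lemmas

The first lemma is a case of Green's theorem. We include a proof.

**Lemma 1.** *Let $\mathcal Y$ be a linear space of symmetric operators on $\mathbb R^k$, with $k\ge p$. Suppose that each $U$ in a nonempty open set of $p$-dimensional subspaces contains the range of a nonzero element of $\mathcal Y$. Then $\dim\mathcal Y\ge\binom{k-p+2}2$.*

*Proof.* We use induction on $k$. The case $k=p$ is clear, so let $k>p$ and put $b=\max_x\dim\mathcal Yx$. The nonzero vectors orthogonal to some such $U$ form a nonempty open set. Choose $x$ in this set with $\dim\mathcal Yx=b$ and $x^\top Yx\neq0$ for some $Y\in\mathcal Y$.

The space $\mathcal Y'=\{Y\in\mathcal Y:Yx=0\}$ has dimension $\dim\mathcal Y-b$. It acts on $x^\perp$ and satisfies the hypothesis there, using those $U$ that lie in $x^\perp$. Hence $\dim\mathcal Y'\ge\binom{k-p+1}2$.

For $Y\in\mathcal Y'$ and any $x'$ we have $Yx'\in\mathcal Yx$. Otherwise $Y(x+tx')=tYx'$ would give $\dim\mathcal Y(x+tx')>b$ for small $t\ne0$. So all ranges of elements of $\mathcal Y'$ lie in $\mathcal Yx\cap x^\perp$, which has dimension $b-1$. This subspace meets nontrivially every member of an open set of $p$-dimensional subspaces of $x^\perp$. Therefore $(b-1)+p>k-1$, that is, $b\ge k-p+1$. Adding the two bounds completes the induction. ∎

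**Lemma 2.** *If $N\ge6p$, then for almost every $Z$ the matrix $G$ has rank $d$ at every critical point of $F_\lambda$.*

*Proof.* Suppose not. Then for some $1\le s\le d$, a non-null set of $Z$ has a critical point where $G$ has rank $d-s$. After rotating $V$, the first $s$ columns of $G$ vanish and the others are independent.

By Fact 3, the pairs $(Z,V)$ with these properties form a countable union of analytic manifolds. By Sard's theorem, the projection to $Z$ is a submersion at some point of one of them. So there is an analytic map $Z\mapsto V(Z)$ with these properties on an open ball $\mathcal O$.

Define the following functions on $\mathcal O$, and the field generated by the entries of $Z$ and $V$:
$$q_{ij}=\|w_{ij}\|^2,\qquad \kappa_{ij}=e^{-q_{ij}/2\sigma^2},\qquad \mathbb F=\mathbb R(Z,V).$$
Let $\mathfrak t$ be the transcendence degree of $\mathbb F(\kappa_{ij}:i<j)$ over $\mathbb F$. We derive incompatible bounds on $\mathfrak t$.

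***Step 1: a Jacobian has low rank.*** Let $J$ be the $Ns\times Nd$ Jacobian of the first $s$ columns of $G$ with respect to $W$. We claim that $\operatorname{rank}J\le s(p-s)$ throughout $\mathcal O$.

Fix $Z$ and complete $V$ to an orthogonal matrix $[V,V_\perp]$. A variation $\dot Z=E$ induces $\dot V=VA+V_\perp B$, with $A$ skew-symmetric. Put
$$X=EV+ZV_\perp B,\qquad Y=EV_\perp-WB^\top.$$
The linear map $E\mapsto(X,Y,B)$ is injective. Also $\dot W=X+WA$, so $\dot G=DG[X]+GA$.

The first $s$ columns of $\dot G$ vanish. Hence the first $s$ columns of $DG[X]$ lie in the column space of $G$. This confines $X$ to a space of dimension at most $Nd-\operatorname{rank}J+s(d-s)$.

Criticality says that $Z^\top G=V(W^\top G)$. Differentiate this, multiply on the left by $V_\perp^\top$, and use $V_\perp^\top Z^\top G=0$. The result is
$$Y^\top G=-V_\perp^\top Z^\top DG[X].$$
Given $X$, this confines $Y$ to an affine space of dimension $(N-d+s)(p-d)$. Since $B$ has $d(p-d)$ entries,
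$$Np\le Nd-\operatorname{rank}J+s(d-s)+(N-d+s)(p-d)+d(p-d).$$
This rearranges to the claim. In particular, every minor of $J$ of size $sp$ vanishes on $\mathcal O$.

***Step 2: an upper bound on $\mathfrak t$.*** For $i\ne j$, the $s\times d$ block $(i,j)$ of $J$ consists of the first $s$ rows of
$$\frac{2c_ic_j}{\sigma^2}\,\kappa_{ij}\Big(I-\frac{w_{ij}w_{ij}^\top}{\sigma^2}\Big)+\frac{2\lambda}{N^2}I.$$
So it equals $\kappa_{ij}M_{ij}$ plus a constant matrix, where $M_{ij}$ has entries in $\mathbb F$. Call a pair $i<j$ *active* if $q_{ij}$ is nonconstant. For inactive pairs, $\kappa_{ij}$ is a real number. For active pairs, $M_{ij}$ has rank $s$ over $\mathbb F$, because the matrix in parentheses has determinant $1-q_{ij}/\sigma^2\not\equiv0$.

Introduce a variable $x_{ij}$ for each active pair. Let $\mathcal I\subset\mathbb F[x]$ be the prime ideal of relations among the corresponding $\kappa_{ij}$. Its quotient has dimension $\mathfrak t$. Give $x_{ij}$ the weight $(j-i)^2$, and choose a monomial order that compares total weights first.

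Take $p$ distinct active pairs $(i_l,j_l)$ with the same sum $i_l+j_l$. The numbers $y_l=(j_l-i_l)/2$ are positive and distinct, and $j_{l'}-i_l=y_l+y_{l'}>0$. For each $l$, choose $s$ independent columns of $M_{i_lj_l}$. Form the minor of $J$ on the row blocks $i_1,\dots,i_p$ and the chosen columns of the blocks $j_1,\dots,j_p$. It involves only off-diagonal blocks of $J$. By Step 1, replacing each active $\kappa_{ij}$ by $x_{ij}$ turns it into an element of $\mathcal I$.

A term of the determinant takes $a_{ll'}$ entries from block $(i_l,j_{l'})$, where $(a_{ll'})$ has all row and column sums equal to $s$. Its monomials have weight at most
$$\sum_{l,l'}a_{ll'}(y_l+y_{l'})^2\le\sum_{l,l'}2a_{ll'}(y_l^2+y_{l'}^2)=4s\sum_ly_l^2,$$
with equality only when $(a_{ll'})$ is diagonal. So the initial monomial is $\prod_lx_{i_lj_l}^s$. Its coefficient is the product of the chosen nonzero minors of the $M_{i_lj_l}$.

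A set of variables that supports no initial monomial therefore contains at most $p-1$ pairs with any given sum. There are fewer than $2N$ possible sums, so Fact 2 gives
$$\mathfrak t\le2N(p-1).\tag{1}$$

***Step 3: a lower bound on $\mathfrak t$.*** Let $\ell$ be the dimension over $\mathbb Q$ of the span of the $q_{ij}$ modulo constants. Choose $\ell$ of the functions $-q_{ij}/2\sigma^2$ that are independent in this sense, and append the $Np$ entries of $\alpha Z$, where $\alpha\ne0$ is real.

A given nontrivial rational relation modulo constants can hold for at most one $\alpha$. So the enlarged family is independent for all but countably many $\alpha$. Its Jacobian has rank $Np$, and Fact 1 gives transcendence degree at least $\ell+2Np$. Discarding the $Np$ exponentials of the entries of $\alpha Z$ leaves
$$\operatorname{trdeg}_{\mathbb R}\mathbb F(\kappa_{ij}:i<j)\ge\ell+Np.$$
Since $V$ takes values in the variety $St(p,d)$, whose dimension is at most $\binom p2$, we have $\operatorname{trdeg}_{\mathbb R}\mathbb F\le Np+\binom p2$. Thus $\mathfrak t\ge\ell-\binom p2$.

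Let $Z'\in\mathbb R^{(N-1)\times p}$ have rows $z_i-z_N$. Let $\mathcal Y$ be the real span of the matrices $Z'VV^\top Z'^\top$ as $Z$ ranges over $\mathcal O$. Their entries are $(q_{iN}+q_{jN}-q_{ij})/2$, so $\dim\mathcal Y\le\ell+1$.

When $Z'$ has rank $p$, the corresponding matrix is nonzero and has range inside the column space of $Z'$. These column spaces form an open set. Lemma 1, with $k=N-1$, gives $\ell+1\ge\binom{N-p+1}2$. Therefore
$$\mathfrak t\ge\binom{N-p+1}2-1-\binom p2=\frac{N(N-2p+1)}2-1\ge2Np+\frac N2-1.$$
This contradicts (1). ∎

### B.2 Proof of the three statements

***Part 1.*** A variation $E=E'V_\perp^\top$ of $Z$ leaves $W$ fixed and changes the gradient by $V_\perp E'^\top G$. If $G$ has rank $d$, these changes fill the tangent space. So the gradient, as a section depending on the parameter $Z$, is transverse to zero on the open set where $\operatorname{rank}G=d$.

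By parametric transversality, for almost every $Z$ all critical points in that set are nondegenerate. By Lemma 2 there are no others. Now take the countable union of the exceptional sets over $\lambda\in\Lambda$.

***Part 2.*** Take $\lambda=0$ in the definition of $G$. Let $\mathcal C\subset\mathbb R^{N\times p}\times\mathcal G$ consist of the pairs with $\operatorname{rank}[\mathbf 1,W]=d+1$ and $\operatorname{grad}f(V)=0$. The second condition says that the columns of $ZV_\perp$ are orthogonal to the centered columns of $W$.

Thus $\mathcal C$ is a vector bundle over the pairs $(V,ZVV^\top)$ that satisfy the rank condition. This base is connected, because rank deficiency has codimension $N-d\ge2$. So $\mathcal C$ is a connected analytic manifold, of dimension
$$d(p-d)+Nd+(N-d)(p-d)=Np.$$

We show that $\operatorname{grad}h$ does not vanish identically on $\mathcal C$. Choose $W^\circ$ with $\operatorname{rank}[\mathbf 1,W^\circ]=d+1$, whose first two rows coincide and which has no other repeated rows. Put $W=tW^\circ+e_1e_1^\top$ and let $t\to\infty$.

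The first column $g$ of $G(W)$ tends to a nonzero multiple of $e_1-e_2$. The column space of $[\mathbf 1,W]$ tends to that of $[\mathbf 1,W^\circ]$, which is orthogonal to $e_1-e_2$. So for large $t$, the vector $g$ has a nonzero component orthogonal to $[\mathbf 1,W]$. Taking all columns of $ZV_\perp$ equal to this component gives a point of $\mathcal C$ with $\operatorname{grad}h\ne0$.

By analyticity, the zero set of $\operatorname{grad}h$ is null in $\mathcal C$. Since $\dim\mathcal C=Np$, its projection to $\mathbb R^{N\times p}$ is null too. Finally, almost every $Z$ has $\operatorname{rank}[\mathbf 1,Z]=p+1$, and then the rank condition holds for every $V$.

***Part 3.*** For $\lambda=0$ the function $\Phi$ is nonnegative on $\mathbb R^{N\times d}$. So $h(V)=0$ would force $G=0$, contrary to Lemma 2. ∎

## Appendix C: Proofs of the guarantees for Algorithm 1

### C.1 A uniform local description

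**Lemma 3.** *For regular $Z$ there are $\gamma,\nu,r>0$ with the following property. If $\lambda\in\Lambda$ and $\|\operatorname{grad}F_\lambda(y)\|\le\gamma$, then $F_\lambda$ has a critical point $x$ with*
$$\operatorname{dist}(x,y)\le\min\{r,\|\operatorname{grad}F_\lambda(y)\|/\nu\}.$$
*It is the only critical point in the ball $B(x,3r)$. Throughout this ball, $\operatorname{Hess}F_\lambda\succeq\nu I$ if $x$ is a local minimizer, and the Hessian has an eigenvalue at most $-\nu$ otherwise.*

*Proof.* The pairs $(\lambda,x)$ with $\lambda\in\Lambda$ and $x$ critical form a compact set on which the Hessian is invertible. So its eigenvalues there have modulus at least $2\nu$, for some $\nu>0$.

Choose $3r$ below the injectivity radius, and so small that the Hessians, compared by parallel transport, vary by at most $\nu$ along geodesics of length at most $3r$. This gives the Hessian statements. Integrating along geodesics gives $\|\operatorname{grad}F_\lambda(y)\|\ge\nu\operatorname{dist}(x,y)$ on $B(x,3r)$.

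It remains to find $\gamma$. If none works, there are $(\lambda_j,y_j)\to(\lambda,x)$ with $\operatorname{grad}F_{\lambda_j}(y_j)\to0$, such that $y_j$ is farther than $r$ from every critical point of $F_{\lambda_j}$. But $x$ is a nondegenerate critical point of $F_\lambda$. The implicit function theorem then gives critical points of $F_{\lambda_j}$ that tend to $x$, a contradiction. ∎

### C.2 Proof of Theorem 2

Take $\epsilon_*=\gamma\rho_0$ and apply Lemma 3 with $\lambda=1/\rho$. This gives $V^\circ$, the distance bound and the two alternatives. If $V^\circ$ is a local minimizer, it minimizes $F_\lambda$ on $B(V^\circ,2r)$, and this ball contains $U$. Hence
$$F_\lambda(V)\le F_\lambda(V^\circ)+\frac L2\Big(\frac{\epsilon}{\nu\rho}\Big)^2\le F_\lambda(U)+\frac{L\epsilon^2}{2\nu^2\rho^2}.$$
Multiplying by $\rho$ proves (B).

For (A), note that $\|\operatorname{grad}h(V)\|\le C'/\rho$ and $\operatorname{Hess}h(V)\succeq(\nu-C'/\rho)I$, with $C'$ independent of $\rho$. For $\rho$ above a fixed threshold, Lemma 3 with $\lambda=0$ therefore places $V$ within $\min\{r,C'/(\nu\rho)\}$ of a local minimizer of $h$. The same Taylor bound gives (A). Below the threshold, enlarge $C$ and use $0\le h\le2$. ∎

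### C.3 Proof of Theorem 1

***Convergence.*** Each step decreases $F_\lambda$ by at least $\frac\eta2\|\operatorname{grad}F_\lambda\|^2$, so every inner call ends. Concatenate the inner iterates as $x_{t+1}=T_{\lambda_t}(x_t)$, where $\lambda_t\downarrow\bar\lambda\in\Lambda$. Then
$$F_{\lambda_{t+1}}(x_{t+1})\le F_{\lambda_t}(x_t)-\tfrac\eta2\|\operatorname{grad}F_{\lambda_t}(x_t)\|^2+(\lambda_t-\lambda_{t+1})\max|f|.$$
Summing shows that the gradients and the step lengths tend to zero. So the set of limit points is connected and consists of critical points of $F_{\bar\lambda}$. There are finitely many such critical points, so $x_t$ converges to one of them, $\bar x$.

***The penalty changes rarely.*** If $\bar\lambda>0$, then $\lambda_t$ is eventually constant. Suppose $\bar\lambda=0$. By regularity, $\operatorname{grad}f(\bar x)\ne0$. Suppose the penalty changes at time $t$, after outer iteration $k$, so that $\lambda_{t-1}=\theta_\rho\lambda_t$. The test in line 1 gives
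$$\|\operatorname{grad}F_{\lambda_t}(x_t)\|\ge\lambda_t\big((\theta_\rho-1)\|\operatorname{grad}f(x_t)\|-\theta_\rho\epsilon_k\big)\ge c\lambda_t$$
for large $t$ and some $c>0$.

Since $\eta L\le1/2$, a step reduces the gradient norm by at most a factor of two. The next call ends only when this norm is at most $\epsilon_{k+1}\lambda_t$, so it takes at least $\log_2(c/\epsilon_{k+1})$ steps. Thus the gaps between changes of $\lambda_t$ tend to infinity.

***Saddles are avoided.*** Fix $\bar\lambda\in\Lambda$ and a critical point $\bar x$ of $F_{\bar\lambda}$ that is not a local minimizer. In normal coordinates at $\bar x$, the derivative of $T_{\bar\lambda}$ is the symmetric matrix $A=I-\eta\operatorname{Hess}F_{\bar\lambda}(\bar x)$. Split the tangent space orthogonally as $E^u\oplus E^s$, where $E^u\neq0$, $A$ expands $E^u$ by at least $1+4\alpha$ for some $\alpha>0$, and $\|A|_{E^s}\|\le1$.

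Choose a ball $\mathcal B$ around $\bar x$ and a neighborhood $\Lambda'$ of $\bar\lambda$ in $\Lambda$ such that $\|DT_\lambda-A\|\le\alpha$ on $\mathcal B$ for $\lambda\in\Lambda'$. Suppose two points of $\mathcal B$ differ by $\Delta$ with $\|\Delta^s\|\le\|\Delta^u\|$. Their images under $T_\lambda$ differ by $\tilde\Delta$ with
$$\|\tilde\Delta^u\|\ge(1+2\alpha)\|\Delta^u\|\ge\|\tilde\Delta^s\|.$$

Now fix a word of $T$ parameters in $\Lambda'$, and consider the points whose orbit under this word stays in $\mathcal B$. This set meets each affine slice parallel to $E^u$ in a set of diameter $O((1+2\alpha)^{-T})$. By Fubini's theorem it has measure $O((1+2\alpha)^{-T})$, uniformly over words.

Choose an integer $M$ with $(M+1)^{1/M}<1+2\alpha$. Call a word *sparse* if each change divides the parameter by $\theta_\rho$ and successive changes are at least $M$ steps apart. At most $(M+1)^{\lceil T/M\rceil}$ sparse words of length $T$ have a given first letter. Let $\mathcal N$ be the set of points whose orbit stays in $\mathcal B$ under some infinite sparse word in $\Lambda'$. A union bound, with $T\to\infty$ for each of the countably many first letters, shows that $\mathcal N$ is null.

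If a run has $(\lambda_t,x_t)\to(\bar\lambda,\bar x)$, then a tail of its parameter word is sparse, so some $x_t$ lies in $\mathcal N$. Thus $V_0$ lies in the preimage of $\mathcal N$ under a finite composition of the diffeomorphisms $T_\lambda$. There are countably many such compositions and countably many pairs $(\bar\lambda,\bar x)$. Hence, for almost every $V_0$, the limit $\overline V=\bar x$ is a local minimizer of $F_{\bar\lambda}$. It is nondegenerate by regularity.

***Rates.*** If $\tau=0$ and $\rho_{\max}=\infty$, then $h>0$ forces $\rho_k=\theta_\rho^k\rho_0\to\infty$. Whenever $\bar\rho=\infty$, line 1 gives $\rho_k\operatorname{grad}h(V_{k+1})\to-v$. Taylor expansion then yields
$$\rho_k\operatorname{Exp}_{\overline V}^{-1}(V_{k+1})\to-\mathcal H^{-1}v,$$
which implies both limits in (A).

If $\bar\rho<\infty$, then $\rho_k=\bar\rho$ for large $k$, and Lemma 3 gives the rate in (B). For nearby $U\ne\overline V$ with $h(U)\le h(\overline V)$, the inequality $\mathcal Q(U,\bar\rho)>\mathcal Q(\overline V,\bar\rho)$ gives $f(U)>f(\overline V)$. If $\bar\rho<\rho_{\max}$, line 3 forces $h(V_{k+1})\le\tau$ for all large $k$, so $h(\overline V)\le\tau$. ∎

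### C.4 Proof of Proposition 2

Let $\sigma=1$, $\kappa=e^{-1/2}$ and $t=\sqrt{\kappa/2}$. Put all six points of the first group at the origin. Put three points of the second group at $(1,t)$ and three at $(0,-t)$.

For $V=(\cos\vartheta,\sin\vartheta)^\top$, write $a=\cos\vartheta+t\sin\vartheta$, $b=-t\sin\vartheta$ and $k(x)=e^{-x^2/2}$. Using $k(1+u)=\kappa(1-u+u^3/3)+O(u^4)$, we obtain
$$h=\tfrac32+\tfrac12k(a-b)-k(a)-k(b)=\tfrac{1-\kappa}2+\kappa t^3\vartheta^3+O(\vartheta^4).$$
So $\vartheta=0$ is not a local minimizer of $h$. Also $f'(0)=-t/2$.

Choose $\vartheta_0>0$ with $h'>0$ on $(0,\vartheta_0]$. For large $\rho_0$ we have $F_\lambda'(0)<0<F_\lambda'(\vartheta_0)$ whenever $0<\lambda\le1/\rho_0$. Each $T_\lambda$ is increasing, so it maps $[0,\vartheta_0]$ into itself. On this interval $h>0$, so $\rho_k\to\infty$ and $h'(\vartheta_k)\to0$. Every run started in the interval therefore converges to $0$. ∎

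## Appendix D: Proof of Theorem 3

The functions $h$ and $h_*$ are unchanged by translation and by joint scaling of the data and $\sigma$. When estimating them, we may assume $\sigma=1$ and $\mu_0=-\mu_1$. Then $\mu_0$ and $\mu_1$ are orthogonal to $\mathcal U$.

### D.1 Dilating Gaussians increases their MMD

**Lemma 4.** *Let $A_0,A_1$ be $d\times d$ covariance matrices of norm at most $1/(4d)$, and let $\|\delta\|^2\le1/2$. Let $H(t)$ be the squared MMD, at bandwidth one, between $\mathcal N(0,tA_0)$ and $\mathcal N(\sqrt t\,\delta,tA_1)$. Then $H'(1)\ge H(1)/3$.*

*Proof.* Put $\Delta=A_1-A_0$ and, for $s\in[0,1]$,
$$A_s=A_0+s\Delta,\qquad M_s=(t^{-1}I+2A_s)^{-1},\qquad\phi_s=\det(I+2tA_s)^{-1/2}.$$
With $\beta=\delta^\top M_{1/2}\delta/2$, Gaussian integration gives $H=\phi_0+\phi_1-2\phi_{1/2}e^{-\beta}$. Put $X_s=M_s^{1/2}\Delta M_s^{1/2}$ and $S_s=(\operatorname{tr}X_s)^2+2\|X_s\|_F^2$. Since $\partial_s^2\phi_s=\phi_sS_s$,
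$$H=\int_0^1\min(s,1-s)\,\phi_sS_s\,ds+2\phi_{1/2}(1-e^{-\beta}).\tag{2}$$

We differentiate each factor at $t=1$ and drop the subscript $s$. First, $\partial_t\log\phi=-\operatorname{tr}(AM)\ge-1/4$. Next, $\partial_tM=M^2$, and $E=I-M$ satisfies $0\preceq E\preceq I/(2d)$. Therefore
$$\partial_tS=2S-2\operatorname{tr}X\operatorname{tr}(EX)-4\operatorname{tr}(EX^2)\ge2S-|\operatorname{tr}X|\,\|X\|_F-2\|X\|_F^2\ge\Big(1-\frac1{2\sqrt2}\Big)S\ge\frac7{12}S.$$
Finally, $\beta\le1/4$ and $\partial_t\beta\ge2\beta/3$. The inequality $\beta/(e^\beta-1)\ge1-\beta/2$ then gives
$$\partial_t(1-e^{-\beta})\ge\tfrac7{12}(1-e^{-\beta}).$$
So the derivative of each term of (2) is at least $\frac7{12}-\frac14=\frac13$ times that term. ∎

### D.2 The sampling error

Let $\psi$ be the difference of the two population characteristic functions, and let $\psi+e$ be its empirical version. Define
$$\Gamma(R)=\sup\Big[(1+|R^2-d|)\,|e(\xi)|+|\xi\cdot\nabla e(\xi)|+R|\partial_ue(\xi)|+R^2|\partial_u^2e(\xi)|\Big],$$
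where the supremum is over $\|\xi\|=R$ and unit vectors $u\in\mathcal U$. Let $D^2=\mathbb E_\omega\Gamma(\|\omega\|)^2$, with $\omega\sim\mathcal N(0,I_d)$.

If $p\log n_0>n_0$, the theorem holds with $\Xi=2$. Assume otherwise. Below, $C$ denotes absolute constants, and $b_R=1+|R^2-d|+R$.

Each of the four terms in $\Gamma(R)$ is the modulus of a difference of two centered sample means. The averaged functions of a data point $z$ have subexponential norm at most $Cb_R$. This uses $\|\mu_0\|=\|\mu_1\|\le1$ and the fact that $u^\top z$ is centered with variance at most $1/(4d)$. These functions are Lipschitz in $(\xi/R,u)$ with constant $Cb_R(1+R\|z\|)^3$.

Take an $n_0^{-4}$-net of the two unit spheres, of size at most $(3n_0^4)^{2p}$. Bernstein's inequality, a union bound and $\mathbb E\|z\|^6\le Cp^3$ give
$$\mathbb E\,\Gamma(R)^2\le Cb_R^2\Big(\frac{p\log n_0}{n_0}+\frac{(1+R)^6p^3}{n_0^8}\Big).$$
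For $R=\|\omega\|$ we have $\mathbb Eb_R^2\le Cd$ and $\mathbb Eb_R^2(1+R)^6\le Cd^4$. Hence $\mathbb ED^2\le Cpd\log(n_0)/n_0$. We set $\Xi=93D^2$.

### D.3 A direction of negative curvature

Fix $V$. Write $\xi=V\omega$ and $R=\|\omega\|$, and take inner products and norms of functions of $\xi$ in $L^2(\omega)$. The Fourier formula for the MMD gives $h_*(V)=\|\psi\|^2$ and $h(V)=\|\psi+e\|^2$.

Since $\dim\mathcal U=3d+1$, some unit vector $u\in\mathcal U$ is orthogonal to the columns of $V$, $\Sigma_0V$ and $\Sigma_1V$. Put $c=u^\top\Sigma_0u=u^\top\Sigma_1u\le1/(4d)$. Then $\psi(\xi+tu)=e^{-ct^2/2}\psi(\xi)$, so on the span of $V$,
$$\partial_u\psi=0,\qquad\partial_u^2\psi=-c\psi.$$

For $a=1,\dots,d$, consider the unit-speed geodesic that replaces the column $v_a$ by $v_a\cos t+u\sin t$. Let $\mathcal T$ be the sum of the second derivatives of $h$ at $t=0$ along these $d$ geodesics. With $\mathcal L=R^2\partial_u^2-\xi\cdot\nabla$, differentiation gives
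$$\mathcal T=2\|R\,\partial_ue\|^2+2\operatorname{Re}\langle\psi+e,\mathcal L(\psi+e)\rangle.$$

Apply Lemma 4 to the projected laws. Here $H(t)=\mathbb E|\psi(\sqrt t\,\xi)|^2$, so $\operatorname{Re}\langle\psi,\xi\cdot\nabla\psi\rangle\ge\|\psi\|^2/3$. Consequently $\operatorname{Re}\langle\psi,\mathcal L\psi\rangle\le-\|\psi\|^2/3$.

Gaussian integration by parts gives
$$\langle e,\mathcal L\psi\rangle=\big\langle \xi\cdot\nabla e-(cR^2+R^2-d)e,\ \psi\big\rangle.$$
Its modulus is at most $2D\|\psi\|$, since $cR^2\le1+|R^2-d|$. Also $\|e\|$, $\|R\,\partial_ue\|$ and $\|\mathcal Le\|$ are each at most $D$. Therefore
$$\mathcal T\le-\tfrac23\|\psi\|^2+6D\|\psi\|+4D^2\le-\tfrac13h_*(V)+31D^2.$$

If $\operatorname{Hess}h(V)\succeq0$, then $\mathcal T\ge0$, which proves (A). Along the same geodesics, the second derivatives of $f$ sum to $2\operatorname{tr}(V^\top\Sigma V)-2d\,u^\top\Sigma u\le2|f(V)|$. So the hypothesis of (B) gives $-d\epsilon\le2|f(V)|+\rho\mathcal T$. Substituting the bound on $\mathcal T$ proves (B). ∎
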